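\documentclass[11pt]{article}
\usepackage{fullpage,times,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Berr}{\mathcal{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Unif}{\operatorname{Unif}}
\newcommand{\fodd}{f^{\mathrm{odd}}}
\newcommand{\feven}{f^{\mathrm{even}}}

\begin{document}

\begin{center}
{\bf\LARGE A Birthday Proof of the Single Sampling Lower Bound\\[.2em] in Batch Reinforcement Learning}

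\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Duan, Jin and Li showed that the Bellman error cannot be minimized efficiently from single samples: with $S$ states and $n$ samples, every algorithm has worst-case excess risk $\Omega(\min\{1,\sqrt S/n\})$, even over a class of two functions. This paper simplifies their analysis. (1) We prove the lower bound in its strong form, where the data distribution is known and the concentrability coefficient equals one. The proof is one coupling and one union bound, and it quotes no outside result. (2) We also derive their fast rates under completeness from a single localization lemma, and obtain a slightly smaller bound for the minimax algorithm.
\end{abstract}

\section{Introduction}

In supervised learning, the cost of choosing the better of two predictors does not depend on the size of the input space. \citet{djl} showed that batch reinforcement learning (RL) behaves differently when the risk is the Bellman error. If each sampled state-action pair comes with two next states, or if a completeness assumption holds, Rademacher complexities control the excess risk. With one next state and no such assumption, every algorithm incurs worst-case excess risk
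\begin{equation}\label{eq:rate}
\Omega\big(\min\{1,\sqrt S/n\}\big).
\end{equation}
This is their Theorem~5.1, strengthened in their Theorem~E.1. We regard it as their main theorem: it separates the two fields, and it is the one theorem named in their conclusion.

Their proof tilts the transition from each of $S$ states by a small amount in a hidden direction. It factorizes a Kullback--Leibler divergence over states, expands each term to fourth order, and applies Pinsker's inequality. This gives a warm-up theorem with concentrability coefficient $C=2$. To reach $C=1$, the hidden directions are conditioned to be balanced, which takes a Wasserstein estimate and a second divergence bound. Is any of this calculation needed?

We show that it is not. We make the hidden transitions \emph{deterministic}, and place them on states that are reached with \emph{small total probability $p$}. A deterministic transition chosen at random looks exactly like a fair coin until it is observed twice. The hidden states receive about $np$ samples, so repetitions are unlikely while $np\lesssim\sqrt S$. A wrong answer costs order $p$, and (\ref{eq:rate}) follows. Our results are as follows.
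\begin{itemize}
\item We prove (\ref{eq:rate}) with constant $1/48$. The case $C=1$ needs no separate argument, because the hidden states come in pairs that move in opposite directions. The whole proof is in Appendix~\ref{app:lb}.
\item Independently of this, we reprove the five risk upper bounds in the main text of \citet{djl}. The gain is in the fast rate for the minimax algorithm, where one empirical process replaces two and one error term disappears. For the slow rates we use the same standard tools as they do.
\end{itemize}

\subsection{Related Work}

\paragraph{Batch RL}
The closest work is \citet{djl}, and we know of no other proof of their lower bound. We keep their three-step layout, their use of hidden signs, and their reduction to a choice between two functions. The double sampling problem goes back to \citet{baird}. \citet[Section~11.6]{sb} show that the Bellman error is not identifiable when states are aliased. Large state spaces in which samples rarely repeat also drive the later lower bounds of \citet{foster}, \citet{jia} and \citet{xi}. Those concern policy learning or evaluation, rather than the excess Bellman error.

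\paragraph{Testing and statistical learning}
The ingredients of our construction are classical, and only their use for (\ref{eq:rate}) is claimed here. The birthday argument is the standard explanation of $\sqrt S$ barriers in distribution testing. Perturbing paired points in opposite directions is the device of \citet{paninski}. Putting most of the mass on one uninformative point is the device of \citet{ehkv}. The difficulty of telling noisy labels from deterministic ones also limits distribution-free inference for regression \citep{barber,lb}. In particular, \citet{lb} obtain an analogous rate from a total variation bound for mixtures of small perturbations. Such a bound could replace the first divergence calculation of \citet{djl}. Our construction avoids it altogether.

\paragraph{Fast rates}
The minimax algorithm is due to \citet{antos}, and \citet{cj} proved its fast rate for finite classes. Our localization lemma is a form of the peeling argument in \citet{bbm}. The telescoping step in Appendix~\ref{app:fast} is a shortened form of Lemma~F.1 of \citet{djl}. We prove both in full.

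\subsection{Notation}
We write $[K]=\{1,\dots,K\}$ and $\|u\|_\rho^2=\E_{x\sim\rho}u(x)^2$. The point mass at $x$ is $\delta_x$, and $\sgn(0)=0$. We read $\sqrt S/0$ as $\infty$. The letter $c$ denotes an absolute constant that may change from line to line.

\section{Preliminaries}

We work in the setting of \citet{djl}. An episodic MDP has horizon $H$, a fixed initial state, a finite action set $\mathcal A$, transition kernels $\P_h$, and deterministic rewards $r_h\in[0,1]$. After step $H$ it enters a terminal state, which is not counted among its states.

For each $h\in[H]$, the dataset $\cD$ contains $n$ tuples $(s,a,r,s')$ with $(s,a)\sim\mu_h$, $r=r_h(s,a)$ and $s'\sim\P_h(\cdot\mid s,a)$. All tuples are independent, and $\nu_h$ denotes the law of $s'$. The concentrability coefficient $C$ is the supremum, over policies and steps $h$, of the density of the step-$h$ marginal with respect to $\mu_h$. With a single action, $C=1$ means that each $\mu_h$ is the true marginal.

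The learner outputs a member of a product class $\cF=\cF_1\times\dots\times\cF_H$ of $[-H,H]$-valued functions of $(s,a)$. Put $f_{H+1}=0$, $V_{f_h}(s)=\max_af_h(s,a)$ and $\cT_hf_{h+1}=r_h+\P_hV_{f_{h+1}}$. The \emph{Bellman error} and its minimum are
\[
\Berr(f)=\frac1H\sum_{h=1}^H\|f_h-\cT_hf_{h+1}\|_{\mu_h}^2,\qquad \Berr^\star=\min_{f\in\cF}\Berr(f).
\]
The \emph{excess risk} of $f$ is $\Berr(f)-\Berr^\star$.

\subsection{(Local) Rademacher complexity}
This subsection is needed only for the upper bounds. For i.i.d.\ points $x_i\sim\rho$ and independent uniform signs $\xi_i$, let
\[
\cR_n^\rho(\mathcal U)=\E\sup_{u\in\mathcal U}\frac1n\sum_{i=1}^n\xi_iu(x_i).
\]
A nonnegative function $\psi$ is \emph{sub-root} if it is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing. Given classes $(\mathcal U_r)_{r>0}$, consider the sub-root functions that dominate $\cR_n^\rho(\mathcal U_r)$ from their positive fixed point onward. The \emph{critical radius} $r^\star$ is the infimum of these fixed points. Since $\psi(r)\le\sqrt{rr'}$ beyond a fixed point $r'$,
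\begin{equation}\label{eq:crit}
\cR_n^\rho(\mathcal U_r)\le\sqrt{r\,r^\star}\qquad\text{for all }r>r^\star.
\end{equation}

\section{Lower Bound for Single Sampling Regime}

We state the lower bound with a free parameter $p$, the probability of reaching a hidden state.

\begin{theorem}[Lower bound]\label{thm:lb}
Let $S\ge3$ and $p\in(0,1]$. There exist a family of $S$-state, single-action MDPs with $H=3$ and a class $\cF$ with $|\cF|=2$ such that the following hold.
\begin{enumerate}
\item All the MDPs have the same rewards and the same data distribution $\mu$, with $C=1$.
\item For every $n\le\sqrt S/(2p)$ and every, possibly randomized, algorithm with output $\hat f\in\cF$, some MDP in the family satisfies
\[
\E\,\Berr(\hat f)\ge\Berr^\star+\frac p{24}.
\]
\end{enumerate}
\end{theorem}

The algorithm may know both the family and $\mu$. Two choices of $p$ give the two forms of the original result.

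\begin{corollary}[Theorems~5.1 and~E.1 of \citealp{djl}]\label{cor:lb}
Let $S\ge2$.
\begin{enumerate}
\item[(a)] For every $n\ge0$ and every algorithm, there are an $S$-state, single-action instance and a class of two functions for which the expected excess risk is at least $\frac1{48}\min\{1,\sqrt S/n\}$.
\item[(b)] For every $\varepsilon\in(0,\frac12)$ and $K\ge1$, there are a class of two functions and a family of $(S+5)$-state, single-action MDPs with $H=3$, common rewards, common $\mu$ and $C=1$, on which every algorithm with $n\le K\sqrt S/\varepsilon^2$ has worst-case expected excess risk at least $\varepsilon^2/(48K)$.
\end{enumerate}
\end{corollary}

The original statement of (a) nominally allows $S=1$. That case must be excluded, since one sample per step then reveals the entire MDP. The original construction has at least seven states.

The original instances also have a uniform $\mu_2$. Neither statement asks for this, and giving it up is what shortens the proof. Under a uniform $\mu_2$ and an equal tilt at every state, the case $n\gg\sqrt S$ forces one to measure the information in many repeated visits. In our instances, with probability at least $1/2$, no informative state is visited twice.

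\section{Upper Bounds with Double Sampling or Completeness}

We now turn to the positive results. Group the $i$-th tuples of all steps into one observation. Write $P$ for expectation and $P_n$ for the average over the $n$ observations. On the tuple of step $h$, let $\ell_h(u,f)=(u(s,a)-r-V_{f_{h+1}}(s'))^2$. There are three estimators.
\begin{itemize}
\item \emph{Empirical risk minimization (ERM)} receives a second, independent next state $\tilde s'$ in each tuple. It minimizes $P_nL^{\rm DS}_f$, where
\[
L_f^{\rm DS}=\frac1H\sum_h\Big[\ell_h(f_h,f)-\tfrac12\big(V_{f_{h+1}}(s')-V_{f_{h+1}}(\tilde s')\big)^2\Big].
\]
\item \emph{Fitted Q-iteration (FQI)} takes $\hat f_h$ to minimize $P_n\ell_h(u,\hat f)$ over $u\in\cF_h$, for $h=H,\dots,1$.
\item \emph{The minimax algorithm} uses a second product class $\cG$ of $[-H,H]$-valued functions. It minimizes $\max_{g\in\cG}P_nL_{f,g}$, where $L_{f,g}=\frac1H\sum_h[\ell_h(f_h,f)-\ell_h(g_h,f)]$.
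\end{itemize}
As usual, we take optima to be attained, suprema to be measurable, and $\delta\in(0,\frac12]$.

\begin{assumption}[Completeness]\label{as:comp}
For all $h$ and $f\in\cF$, some $g_h\in\cG_h$ has $\|g_h-\cT_hf_{h+1}\|_{\mu_h}^2\le\epsilon$. For FQI we take $\cG=\cF$.
\end{assumption}

\begin{theorem}[Rademacher complexity]\label{thm:slow}
Let $R_\cF$, $R_\cG$ and $R_V$ be the sums over $h$ of $\cR_n^{\mu_h}(\cF_h)$, $\cR_n^{\mu_h}(\cG_h)$ and $\cR_n^{\nu_h}\{V_{f_{h+1}}:f\in\cF\}$. Let $\tau(\delta)=H^2\sqrt{\log(1/\delta)/n}$. Each bound below holds with probability at least $1-\delta$, the last two under Assumption~\ref{as:comp}:
\begin{align*}
\text{ERM:}\quad&\Berr(\hat f)\le\Berr^\star+c\,(R_\cF+R_V+\tau(\delta)),\\
\text{FQI:}\quad&\Berr(\hat f)\le\epsilon+c\,(R_\cF+\tau(\delta/H)),\\
\text{minimax:}\quad&\Berr(\hat f)\le\Berr^\star+\epsilon+c\,(R_\cF+R_\cG+R_V+\tau(\delta)).
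\end{align*}
\end{theorem}

These are Theorems~4.1, 5.2 and~5.4 of \citet{djl}. The fast rate for the minimax algorithm uses one more condition, which is one half of their Assumption~4.

\begin{assumption}\label{as:conc}
There is $\widetilde C\ge1$ with the following property. If $(s_h,a_h)\sim\mu_h$ and any policy is followed afterwards, then for each $t>h$ the law of $(s_t,a_t)$ has density at most $\widetilde C$ with respect to $\mu_t$.
\end{assumption}

Let $f^\dagger$ minimize $\Berr$ over $\cF$. In the norm $\|\cdot\|_{\mu_h}$, let $g_h^\dagger\in\cG_h$ be closest to $\cT_hf^\dagger_{h+1}$, and, for FQI, let $u_h^\dagger\in\cF_h$ be closest to $\cT_h\hat f_{h+1}$. Define $r_h^\star$, $r_{f,h}^\star$, $r_{g,h}^\star$ and $r_{V,h}^\star$ as the critical radii of, in order,
\begin{gather*}
\cR_n^{\mu_h}\{u\in\cF_h:\|u-u_h^\dagger\|_{\mu_h}^2\le r\},\qquad
\cR_n^{\mu_h}\{u\in\cF_h:\|u-f_h^\dagger\|_{\mu_h}^2\le r\},\\
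\cR_n^{\mu_h}\{u\in\cG_h:\|u-g_h^\dagger\|_{\mu_h}^2\le r\},\qquad
\cR_n^{\nu_h}\{V_u:u\in\cF_{h+1},\ \|u-f_{h+1}^\dagger\|_{\nu_h\times\Unif(\mathcal A)}^2\le r\}.
\end{gather*}

\begin{theorem}[Local Rademacher complexity]\label{thm:fast}
Under Assumption~\ref{as:comp}, with probability at least $1-\delta$,
\[
\Berr(\hat f)\le\alpha+c\sqrt{\alpha\Delta}+c\Delta
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] For FQI, with $\alpha=\epsilon$ and $\Delta=H\sum_hr_h^\star+H^2\log(H/\delta)/n$.
\item[(b)] For the minimax algorithm under Assumption~\ref{as:conc}, with $\alpha=\Berr^\star+\epsilon$ and
\[
\Delta=\widetilde CH^3\sum_h\big(r_{f,h}^\star+r_{g,h}^\star+r_{V,h}^\star\big)+H^2\frac{\log(1/\delta)}n.
\]
\end{enumerate}
\end{theorem}

Part (a) is Theorem~5.3 of \citet{djl}. Part (b) implies their Theorem~5.5, whose $\Delta$ contains the further term $H^3\sum_h(\widetilde Cr_{g,h}^\star\epsilon)^{1/2}$.

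\section{Conclusion}

The Bellman error depends on whether a transition is random or is deterministic but unknown. Only repeated visits can tell these apart. A set of $S$ states can carry mass of order $\min\{1,\sqrt S/n\}$ while probably receiving no repeated visit, and this accounts for the full single sampling lower bound.

\begin{thebibliography}{99}

\bibitem[Antos et al.(2008)]{antos}
A.~Antos, C.~Szepesv\'ari, and R.~Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning}, 71:89--129, 2008.

\bibitem[Baird(1995)]{baird}
L.~Baird. Residual algorithms: Reinforcement learning with function approximation. In \emph{ICML}, 1995.

\bibitem[Barber(2020)]{barber}
R.~F. Barber. Is distribution-free inference possible for binary regression? \emph{Electronic Journal of Statistics}, 14:3487--3524, 2020.

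\bibitem[Bartlett et al.(2005)]{bbm}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33:1497--1537, 2005.

\bibitem[Chen and Jiang(2019)]{cj}
J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. In \emph{ICML}, 2019.

\bibitem[Duan et al.(2021)]{djl}
Y.~Duan, C.~Jin, and Z.~Li. Risk bounds and Rademacher complexity in batch reinforcement learning. arXiv:2103.13883, 2021.

\bibitem[Ehrenfeucht et al.(1989)]{ehkv}
A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82:247--261, 1989.

\bibitem[Foster et al.(2022)]{foster}
D.~J. Foster, A.~Krishnamurthy, D.~Simchi-Levi, and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. In \emph{COLT}, 2022. arXiv:2111.10919.

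\bibitem[Jia et al.(2024)]{jia}
Z.~Jia, A.~Rakhlin, A.~Sekhari, and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.

\bibitem[Lee and Barber(2021)]{lb}
Y.~Lee and R.~F. Barber. Distribution-free inference for regression: discrete, continuous, and in between. In \emph{NeurIPS}, 2021.

\bibitem[Maurer(2016)]{maurer}
A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{ALT}, 2016.

\bibitem[Paninski(2008)]{paninski}
L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Transactions on Information Theory}, 54:4750--4755, 2008.

\bibitem[Sutton and Barto(2018)]{sb}
R.~S. Sutton and A.~G. Barto. \emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.

\bibitem[Xi and Xie(2026)]{xi}
S.~Xi and T.~Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

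\end{thebibliography}

\appendix

\section{Proof of Lower Bound (Theorem~\ref{thm:lb} and Corollary~\ref{cor:lb})}\label{app:lb}

\subsection{Proof of Theorem~\ref{thm:lb}}

\paragraph{Hard instances.}
Let $m=\lfloor(S-1)/2\rfloor$, so that $m\ge S/4$. The states are $-m,\dots,m$, together with one unreachable state if $S$ is even. The initial state is $0$, all rewards are zero, and we omit the single action. Put
\[
\mu_1=\delta_0,\qquad
\mu_2=(1-p)\delta_0+p\Unif\{\pm1,\dots,\pm m\},\qquad
\mu_3=(1-p)\delta_0+p\Unif\{\pm1\}.
\]
At step $1$, the next state is drawn from $\mu_2$. At step $2$, state $0$ stays at $0$, and a state $s\ne0$ moves
\begin{itemize}
\item to a uniformly random element of $\{\pm1\}$, in the MDP $\cM_0$;
\item to $\sgn(s)\,\sigma_{|s|}$, in the MDP $\cM_\sigma$, where $\sigma\in\{\pm1\}^m$.
\end{itemize}
In $\cM_\sigma$, the states $s$ and $-s$ move to opposite signs. So $\mu_1,\mu_2,\mu_3$ are the true marginals in every one of these MDPs, and $C=1$.

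\paragraph{Function class.}
Let $\cF$ be the product class with the two members
\[
\fodd=(0,\,0,\,\sgn),\qquad \feven=\big(0,\,0,\,\tfrac{\sqrt3}2|\sgn|\big).
\]
A function $(0,0,u)$ has $3\Berr=\|\P_2u\|_{\mu_2}^2+\|u\|_{\mu_3}^2$. Hence:
\begin{center}
\begin{tabular}{ccc}
\toprule
 & $3\Berr(\fodd)$ & $3\Berr(\feven)$\\
\midrule
$\cM_0$ & $0+p$ & $\frac34p+\frac34p$\\[.2em]
$\cM_\sigma$ & $p+p$ & $\frac34p+\frac34p$\\
\bottomrule
\end{tabular}
\end{center}
So $\fodd$ is optimal in $\cM_0$, while $\feven$ is optimal in every $\cM_\sigma$. In both cases the wrong choice has excess risk $p/6$.

\paragraph{Coupling.}
Draw $x_1,\dots,x_n$ i.i.d.\ from $\mu_2$. Independently, draw i.i.d.\ uniform signs $\xi_{j,k}$ for $j\in[m]$ and $k\ge1$, and set $\sigma_j=\xi_{j,1}$. We build two datasets, both with step-$2$ states $x_1,\dots,x_n$. If $x_i=0$, its next state is $0$. If $x_i$ is the $k$-th sample to fall in the pair $\{\pm j\}$, its next state is
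\[
\sgn(x_i)\,\xi_{j,k}\quad\text{in }\cD,\qquad\qquad \sgn(x_i)\,\xi_{j,1}\quad\text{in }\cD'.
\]
The data at steps $1$ and $3$ have the same law in all the MDPs. We draw them independently of the above and give them to both datasets.

Distinct samples in $\cD$ use distinct signs, so $\cD$ is a dataset from $\cM_0$. The $x_i$ are independent of $\sigma$, so given $\sigma$, $\cD'$ is a dataset from $\cM_\sigma$. The two coincide unless some pair $\{\pm j\}$ is sampled twice. Therefore
\[
\P(\cD\ne\cD')\le\binom n2\,m\Big(\frac pm\Big)^2\le\frac{n^2p^2}{2m}\le\frac12 .
\]

Run the algorithm on both datasets with the same internal randomness. When $\cD=\cD'$ the outputs agree, so one of the two runs makes the wrong choice. The expected excess risks of the two runs thus add up to at least $\frac12\cdot\frac p6$, and one of them is at least $p/24$. If it is the first, take $\cM_0$. The second is an average over $\sigma$, so in that case some $\cM_\sigma$ has expected excess risk at least $p/24$. \qed

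\subsection{Proof of Corollary~\ref{cor:lb}}

For (b), apply Theorem~\ref{thm:lb} with $S+5$ states and $p=\varepsilon^2/(2K)$. For (a) with $S\ge3$, apply it with $p=\min\{1,\sqrt S/(2n)\}$.

For the boundary case $S=2$ of (a), take $H=1$, $p=1/(2\max\{n,1\})$ and $\mu_1=(1-p)\delta_0+p\delta_1$. Let $\cF=\{s\mapsto0,\ s\mapsto s\}$, and let the reward be one of these two functions. The wrong choice costs $p$. With probability at least $1-np\ge\frac12$, state $1$ is not sampled and the two datasets coincide. As above, one instance has expected excess risk at least $p/4\ge\frac1{48}\min\{1,\sqrt2/n\}$. \qed

\section{Proof of Upper Bounds (Theorems~\ref{thm:slow} and~\ref{thm:fast})}

\subsection{Tools}

We quote three general inequalities. Let $\mathcal Z$ be a class with $|Z|\le B$ and $PZ^2\le v$ for all $Z\in\mathcal Z$. For $x>0$, each of the following holds with probability at least $1-2e^{-x}$:
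\begin{align}
\sup_{Z\in\mathcal Z}|(P_n-P)Z|&\le2\cR_n(\mathcal Z)+B\sqrt{2x/n},\label{eq:mcd}\\
\sup_{Z\in\mathcal Z}|(P_n-P)Z|&\le4\cR_n(\mathcal Z)+\sqrt{2vx/n}+3Bx/n.\label{eq:tal}
\end{align}
These are the symmetrized inequalities of McDiarmid and Talagrand; for the second see \citet[Theorem~2.1]{bbm}. The third is contraction \citep{maurer}: if $\phi$ is $\lambda$-Lipschitz in the Euclidean norm on the range of a class of maps $u=(u_1,\dots,u_d)$, then $\cR_n\{\phi(u)\}\le\sqrt2\lambda\sum_j\cR_n\{u_j\}$.

The $h$-th summand of $L_{f,g}$ is a $cH$-Lipschitz function of $(f_h,\,g_h,\,r+V_{f_{h+1}})$. Adding a fixed function to a class does not change $\cR_n$. So, as $(f,g)$ ranges over any subset of $\cF\times\cG$,
\begin{equation}\label{eq:contr}
\cR_n\{L_{f,g}\}\le c\sum_h\big(\cR_n^{\mu_h}\{f_h\}+\cR_n^{\mu_h}\{g_h\}+\cR_n^{\nu_h}\{V_{f_{h+1}}\}\big).
\end{equation}
We also have $0\le\ell_h\le9H^2$, and expanding the squares gives
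\begin{equation}\label{eq:loss}
\begin{aligned}
|\ell_h(u,f)-\ell_h(w,f)|&\le6H|u-w|,\\
P[\ell_h(u,f)-\ell_h(w,f)]&=\|u-\cT_hf_{h+1}\|_{\mu_h}^2-\|w-\cT_hf_{h+1}\|_{\mu_h}^2.
\end{aligned}
\end{equation}
With $D(f,g)=\frac1H\sum_h\|g_h-\cT_hf_{h+1}\|_{\mu_h}^2$, it follows that
\begin{equation}\label{eq:mom}
PL_{f,g}=\Berr(f)-D(f,g),\qquad PL_{f,g}^2\le72H^2\big(\Berr(f)+D(f,g)\big).
\end{equation}
Finally, if $\hat f$ is the minimax estimator, Assumption~\ref{as:comp} provides $\bar g\in\cG$ with $D(\hat f,\bar g)\le\epsilon$. The definition of $\hat f$ gives
\begin{equation}\label{eq:basic}
P_nL_{\hat f,\bar g}\le\max_{g\in\cG}P_nL_{f^\dagger,g}.
\end{equation}

\subsection{Analysis with Rademacher complexity (Theorem~\ref{thm:slow})}

For the minimax algorithm, (\ref{eq:mom}) and (\ref{eq:basic}) give $\Berr(\hat f)\le\Berr^\star+\epsilon+2\sup_{f,g}|(P_n-P)L_{f,g}|$. Apply (\ref{eq:mcd}) and (\ref{eq:contr}).

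For ERM, the subtracted term is an unbiased estimate of the conditional variance of $V_{f_{h+1}}(s')$, so $PL_f^{\rm DS}=\Berr(f)$. The excess risk is then at most $2\sup_f|(P_n-P)L_f^{\rm DS}|$. Apply (\ref{eq:mcd}), and contraction in $(f_h-r,\,V_{f_{h+1}}(s'),\,V_{f_{h+1}}(\tilde s'))$.

For FQI, fix $h$ and condition on the data of later steps. This fixes $y=\cT_h\hat f_{h+1}$ and $u_h^\dagger$. For $u\in\cF_h$ put
\begin{equation}\label{eq:Z}
Z_u=\ell_h(u,\hat f)-\ell_h(u_h^\dagger,\hat f),\qquad\text{so that}\quad P_nZ_{\hat f_h}\le0.
\end{equation}
By (\ref{eq:loss}), $\|\hat f_h-y\|_{\mu_h}^2\le\epsilon+\sup_u|(P_n-P)Z_u|$. Contraction gives $\cR_n\{Z_u\}\le cH\cR_n^{\mu_h}(\cF_h)$. Apply (\ref{eq:mcd}) with failure probability $\delta/H$, and average over $h$. \qed

\subsection{Analysis with local Rademacher complexity (Theorem~\ref{thm:fast})}\label{app:fast}

In (\ref{eq:mom}) the mean is a difference, while the second moment is controlled by the corresponding sum. We therefore localize by the sum.

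\begin{lemma}[Localization]\label{lem:loc}
Suppose $|Z_\theta|\le B$ and $PZ_\theta^2\le BW(\theta)<\infty$ for all $\theta$. Let $\alpha\ge0$ and $\Delta\ge B\log(3/\delta)/n$ satisfy
\[
\cR_n\{Z_\theta:W(\theta)\le r\}\le\sqrt{r\Delta}\qquad\text{for all }r\ge\alpha+\Delta.
\]
Put $r_0=\alpha+324\Delta$ and $\eta=9\sqrt{\Delta/r_0}\le\frac12$. With probability at least $1-\delta$,
\[
|(P_n-P)Z_\theta|\le\eta\,(W(\theta)+r_0)\qquad\text{for all }\theta.
\]
\end{lemma}

\begin{proof}
For each integer $k\ge1$, apply (\ref{eq:tal}) to $\{Z_\theta:W(\theta)\le kr_0\}$ with $x=k\log(3/\delta)$. The deviation on this class is at most
\[
4\sqrt{kr_0\Delta}+k\sqrt{2r_0\Delta}+3k\Delta\le\eta kr_0 .
\]
The failure probabilities sum to $2\sum_{k\ge1}(\delta/3)^k\le\delta$. Given $\theta$, use $k=1+\lfloor W(\theta)/r_0\rfloor$.
\end{proof}

Since $\eta\le\frac12$ and $\alpha\le r_0$, we have for every real $z$ that
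\begin{equation}\label{eq:solve}
(1-\eta)z\le(1+\eta)\alpha+2\eta r_0\quad\Longrightarrow\quad z\le\alpha+8\eta r_0\le\alpha+c\sqrt{\alpha\Delta}+c\Delta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fast}(a)]
Condition as in (\ref{eq:Z}), and let $W(u)=\|u-y\|_{\mu_h}^2+\|u_h^\dagger-y\|_{\mu_h}^2$. Then $\|u-u_h^\dagger\|_{\mu_h}^2\le2W(u)$, so $PZ_u^2\le72H^2W(u)$. Contraction and (\ref{eq:crit}) give $\cR_n\{Z_u:W(u)\le r\}\le cH\sqrt{rr_h^\star}$ for $r>r_h^\star$. Lemma~\ref{lem:loc} therefore applies with $\alpha=\epsilon$, failure probability $\delta/H$, and $\Delta_h=cH^2(r_h^\star+\log(H/\delta)/n)$. It yields
\[
0\ge P_nZ_{\hat f_h}\ge(1-\eta)\|\hat f_h-y\|_{\mu_h}^2-(1+\eta)\epsilon-\eta r_0 .
\]
Apply (\ref{eq:solve}) and average over $h$, using the concavity of the square root.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}(b)]
We apply Lemma~\ref{lem:loc} to the class $\{L_{f,g}\}$ with $W=\Berr(f)+D(f,g)$ and $B=72H^2$. By (\ref{eq:mom}), only the complexity condition needs checking. Fix $r\ge\alpha+\Delta$ and a pair $(f,g)$ with $W\le r$. Put
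\[
d_h=|f_h-f_h^\dagger|,\qquad e_h=|f_h-\cT_hf_{h+1}|+|f_h^\dagger-\cT_hf_{h+1}^\dagger|.
\]
Then $d_h\le e_h+\P_h\max_ad_{h+1}(\cdot,a)$. Start a trajectory from $(s_h,a_h)\sim\mu_h$, and act greedily with respect to $d$ afterwards. Iterating the inequality gives
\[
d_j(s_j,a_j)\le\E\Big[\sum_{t\ge j}e_t(s_t,a_t)\Bigm|s_j,a_j\Big]\qquad(j\ge h).
\]
Take $L^2$ norms for $j=h$ and $j=h+1$. By the inequalities of Jensen and Minkowski and by Assumption~\ref{as:conc},
\[
\max\Big\{\|d_h\|_{\mu_h},\ \big\|\max_ad_{h+1}(\cdot,a)\big\|_{\nu_h}\Big\}\le\sqrt{\widetilde C}\sum_t\|e_t\|_{\mu_t}\le2H\sqrt{\widetilde Cr}=:\kappa .
\]
The last step uses Cauchy--Schwarz and $\Berr(f),\Berr(f^\dagger)\le r$. The second norm on the left dominates both $\|d_{h+1}\|_{\nu_h\times\Unif(\mathcal A)}$ and $\|\cT_hf_{h+1}-\cT_hf_{h+1}^\dagger\|_{\mu_h}$. In particular,
\[
\|g_h-g_h^\dagger\|_{\mu_h}\le\sqrt{Hr}+\kappa+\sqrt\epsilon\le2\kappa .
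\]
So $f_h$, $g_h$ and $V_{f_{h+1}}$ lie in their local classes of squared radius $4\kappa^2$. This exceeds each critical radius, because $r\ge\Delta$. By (\ref{eq:contr}), (\ref{eq:crit}) and Cauchy--Schwarz,
\[
\cR_n\{L_{f,g}:W\le r\}\le c\kappa\sum_h\Big(\sqrt{r_{f,h}^\star}+\sqrt{r_{g,h}^\star}+\sqrt{r_{V,h}^\star}\Big)\le c\sqrt{r\Delta}.
\]

Lemma~\ref{lem:loc} thus applies with $c\Delta$ in place of $\Delta$. On its event, for every $g\in\cG$,
\begin{align*}
P_nL_{\hat f,\bar g}&\ge(1-\eta)\Berr(\hat f)-(1+\eta)\epsilon-\eta r_0,\\
P_nL_{f^\dagger,g}&\le(1+\eta)\Berr^\star-(1-\eta)D(f^\dagger,g)+\eta r_0\le(1+\eta)\Berr^\star+\eta r_0 .
\end{align*}
By (\ref{eq:basic}), $(1-\eta)\Berr(\hat f)\le(1+\eta)\alpha+2\eta r_0$, and (\ref{eq:solve}) gives the claim.
\end{proof}

\end{document}
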